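# Assigning duties to working blocks without sequence constraints: an exact workload condition and complexity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second step of the staff scheduling method of Caprara, Monaci and Toth, in the case in which no sequence of duties is forbidden. Blocks of consecutive working days are given, and each must receive one duty so that the daily request of every duty is met. Those authors proved that, for a constant workload, this is possible whenever enough employees work on each day.

For every $k$, we determine all the workloads for which the same conclusion holds for every family of blocks of at most $k$ days. The condition concerns pairs of duties, is expressed by the signs of alternating sums of their requests, and can be tested in time polynomial in the horizon, the number of duties and the largest request. If the pairs that violate it form a bipartite graph, the problem is still solved exactly by maximum flows.

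We also locate the complexity thresholds of the problem. One maximum flow suffices if blocks last at most two days. For every fixed block duration $k\ge3$ the problem is strongly NP-complete, even if requests are 0 or 1 and at most one request per day is 0. It is also strongly NP-complete for three duties and blocks of a common duration that is part of the input.

**Key words.** staff scheduling – interval coloring – maximum flow – integer decomposition – computational complexity

## 1. Introduction

Staff schedules are often built by fixing the days off first and the duties afterwards. Caprara, Monaci and Toth [6] follow this scheme for a problem in which an employee keeps the same duty, or *color*, throughout a *block* of consecutive working days. Their Step 1 minimizes the number of employees subject to the total request of each day, and their Step 2 colors the resulting blocks. Whenever Step 2 succeeds, the schedule is optimal. It is therefore important to know when the daily totals guarantee success, and how difficult Step 2 is when they do not.

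The guarantee in [6, Proposition 5] assumes that there are no *infeasible sequences*, i.e., no restrictions on the colors of successive blocks of an employee, and that the request of each duty is constant. It extends to requests proportional to one common vector, by the equitable coloring theorem of de Werra [7] or the decomposition theorem of Baum and Trotter [3]. A fast algorithm for the corresponding balanced colorings of intervals is given in [2].

With infeasible sequences, Step 2 is strongly NP-complete [6, Proposition 3]. Its complexity without them is left open in [6]. For blocks of arbitrary durations, hardness can be deduced from the theorem of Even, Itai and Shamir [8] on two-commodity flows; Byrka, Karrenbauer and Sanità [5] note this for the underlying system of equations. The related problem of coloring points, with prescribed color counts in intervals of arbitrary lengths, is polynomial for two colors and NP-complete for three [1, 5]. Other rostering models are classified in [4, 12]. These hardness results do not cover a fixed block duration, as in the call center of [6], where blocks last three days.

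Throughout the paper there are no infeasible sequences. Section 2 defines the problem and its flow formulation. Section 3 contains the main result, Proposition 4, which replaces the constant workload assumption by a necessary and sufficient one. The daily totals guarantee success for all families of blocks of at most $k$ days exactly when no two duties are *in conflict*, a relation defined by alternating sums of their requests. A less explicit criterion covers any prescribed set of block types. Section 4 shows that the problem is polynomial for durations up to two and strongly NP-complete for each fixed larger duration. It also proves hardness for three duties and a single, unbounded, duration.

We have not found the characterization or the results of Section 4 in the literature. The flow arguments in Propositions 1 and 2 are standard, and are included because the later proofs use their exact form.

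## 2. The color assignment problem

Let $N:=\{1,\dots,n\}$ be the set of days and $A:=\{1,\dots,n_d\}$ the set of duties. Duty $q$ requests $e_{qj}\in\mathbb Z_+$ employees on day $j$. The vectors $e_q:=(e_{qj})_{j\in N}$ form the *workload*, and $f:=\sum_{q\in A}e_q$. For a vector $g$ and $J\subseteq N$, we write $g(J):=\sum_{j\in J}g_j$.

A *block* is an interval $[j,j']$ of days, and a *family* is a finite multiset of blocks. As in [6], a working period that wraps from day $n$ to day 1 is cut into two blocks, which are colored independently. For a family $F$, let $n_b$ be its size and $m(j)$ the number of its blocks that contain day $j$. We say that $F$ *covers* $g$ if $m(j)\ge g_j$ for all $j\in N$.

A *feasible color assignment* is a partition of $F$ into families $F_q$ ($q\in A$) such that $F_q$ covers $e_q$. Allowing uncolored blocks would change nothing, since they can be given any color. Deciding whether such a partition exists is clearly in NP. Covering $f$ is necessary, and blocks are listed individually in the input, so all requests may be assumed to be at most $n_b$.

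Suppose that $F$ covers $f$, and let $s_j:=m(j)-f_j$. Define a network on the vertices $1,\dots,n+1$ with

- a *block arc* $(j,j'+1)$ of capacity 1 for each block $[j,j']$ of $F$;
- a *day arc* $(j+1,j)$ of capacity $s_j$ for each $j\in N$.

For $g\in\mathbb Z_+^N$, a *$g$-flow* is a nonnegative integer flow with net outflow $g_j-g_{j-1}$ at each vertex $j$, where $g_0:=g_{n+1}:=0$. Denote its values by $y_B$ on the block arcs and by $\sigma_j$ on the day arcs. Adding the conservation equations of vertices $1,\dots,j$ shows that these equations are equivalent to

$$\sum_{B\ni j}y_B-\sigma_j=g_j\qquad(j\in N).\tag{1}$$

**Proposition 1.** *A family that covers $f$ has a feasible color assignment if and only if there are $e_q$-flows, $q=1,\dots,n_d-1$, whose sum respects the capacities.*

*Proof.* Given an assignment, let $y^q$ be the incidence vector of $F_q$ and define $\sigma^q\ge0$ by (1) with $g=e_q$. Then $\sum_{q\in A}\sigma^q_j=s_j$, so the capacities are respected.

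Conversely, give color $q<n_d$ to the blocks that carry the $q$th flow. They cover $e_q$ by (1). The number of remaining blocks that contain day $j$ is

$$m(j)-\sum_{q<n_d}(e_{qj}+\sigma_j^q)\ \ge\ m(j)-s_j-\sum_{q<n_d}e_{qj}=e_{n_dj},$$

so these blocks can receive color $n_d$. ∎

## 3. Workloads for which the daily totals suffice

Fix a set $\mathcal B$ of *admissible* blocks whose union is $N$. A workload is *$\mathcal B$-safe* if every family of admissible blocks that covers $f$ has a feasible color assignment. It is *$k$-safe* if this holds when $\mathcal B$ consists of all blocks of at most $k$ days, where $1\le k\le n$. In these terms, [6, Proposition 5] says that constant workloads are $n$-safe.

We quantify over families, and not over employee patterns, because in the absence of infeasible sequences Step 2 depends only on the family.

### 3.1. The case of two duties

For $J\subseteq N$, give each block $B$ the weight $\lceil|B\cap J|/2\rceil$, and let $w_J(F)$ be the total weight of $F$. An *alternating partition* $(J',J'')$ of $J$ places the days of $J$, in increasing order, alternately in the two sets, beginning with either one. Since a block contains consecutive elements of $J$, the numbers $|B\cap J'|$ and $|B\cap J''|$ differ by at most one, and

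$$\max\{|B\cap J'|,|B\cap J''|\}=\lceil|B\cap J|/2\rceil.\tag{2}$$

**Proposition 2.** *Let $g,h\in\mathbb Z_+^N$ and let $F$ cover $g+h$. Then $F$ can be partitioned into a cover of $g$ and a cover of $h$ if and only if*

$$g(J')+h(J'')\le w_J(F)\tag{3}$$

*for every $J\subseteq N$ and every alternating partition $(J',J'')$ of $J$. One maximum flow computation finds either the two covers or a violated inequality.*

*Proof.* By Proposition 1, with $f=g+h$, we need a $g$-flow that respects the capacities. We apply Gale's theorem [9]: for integer capacities and integer supplies of sum zero, a feasible integer flow exists if and only if the supply of every vertex set $U$ is at most the capacity of the arcs leaving $U$. One maximum flow computation gives the flow or a violating set.

For a vertex set $U$, let

$$J':=\{j\in N:j\in U,\ j+1\notin U\},\qquad J'':=\{j\in N:j\notin U,\ j+1\in U\}.$$

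These sets form an alternating partition of their union $J$, and every alternating partition arises in this way. The supply of $U$ is $g(J')-g(J'')$.

The day arcs leaving $U$ are those of the days in $J''$, and their total capacity is $\sum_{B\in F}|B\cap J''|-f(J'')$. The arc of a block $B$ leaves $U$ exactly when $|B\cap J'|=|B\cap J''|+1$. By (2), the total capacity leaving $U$ is therefore $w_J(F)-f(J'')$, and Gale's condition becomes (3). ∎

### 3.2. A criterion for arbitrary block types

Let $\tau_J(g)$ be the minimum of $w_J(F)$ over the families of admissible blocks that cover $g$. Taking the union of two covers, and using (2), we obtain

$$\tau_J(g+h)\le\tau_J(g)+\tau_J(h),\qquad \tau_J(g)\ge\max\{g(J'),g(J'')\}\tag{4}$$

for every alternating partition $(J',J'')$ of $J$.

The next statement is an integer version of the familiar correspondence between Minkowski sums and sums of support functions. Its point is that only the weights $w_J$ have to be tested.

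**Proposition 3.** *A workload is $\mathcal B$-safe if and only if*

$$\tau_J(f)=\sum_{q\in A}\tau_J(e_q)\qquad(J\subseteq N).\tag{5}$$

*In this case, any family of admissible blocks that covers $f$ can be feasibly colored by $n_d-1$ maximum flow computations.*

*Proof.* Suppose that the workload is safe, and feasibly color a family $F$ that attains $\tau_J(f)$. Then $\tau_J(f)=\sum_qw_J(F_q)\ge\sum_q\tau_J(e_q)$. The reverse inequality follows from (4).

For the converse we use induction on $n_d$, the case $n_d=1$ being trivial. Let $h:=f-e_1$. By (4) and (5),

$$\tau_J(f)\le\tau_J(e_1)+\tau_J(h)\le\sum_{q\in A}\tau_J(e_q)=\tau_J(f),$$

so both inequalities are tight. The second shows that duties $2,\dots,n_d$ satisfy (5), with $h$ in place of $f$. The first shows that every family $F$ of admissible blocks covering $f$ satisfies

$$w_J(F)\ge\tau_J(e_1)+\tau_J(h)\ge e_1(J')+h(J'').$$

By Proposition 2, one maximum flow computation splits $F$ into a cover of $e_1$ and a cover of $h$. The induction hypothesis applies to the latter. ∎

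### 3.3. The case of blocks of at most $k$ days

We now let $\mathcal B$ consist of all blocks of at most $k$ days, and make (5) explicit. A *chain* is a sequence of days $j_1<\dots<j_t$ with $j_{i+1}-j_i<k$ for all $i<t$. The *alternating sums* of a vector $g$ along the chain are

$$a_i(g):=g_{j_i}-g_{j_{i-1}}+\dots+(-1)^{i-1}g_{j_1}\qquad(i=1,\dots,t).$$

Duties $p$ and $q$ are *in conflict* if, along some chain,

$$a_i(e_p)\ge0,\quad a_i(e_q)\ge0\quad(i<t),\qquad a_t(e_p)\,a_t(e_q)<0.\tag{6}$$

For $t=2$, this means that one request rises and the other falls between two days that can share a block.

**Proposition 4.** *A workload is $k$-safe if and only if no two duties are in conflict. All conflicting pairs can be found in $O(n_d^2\,n\,k\,(e_{\max}+1)^2)$ time, where $e_{\max}$ is the largest request.*

*Proof.* Along a chain, define

$$\delta_0(g):=0,\qquad \delta_i(g):=\max\{0,\ g_{j_i}-\delta_{i-1}(g)\}.$$

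By induction, if $a_1(g),\dots,a_{i-1}(g)$ are nonnegative, then

$$\delta_l(g)=a_l(g)\quad(1\le l<i),\qquad\delta_i(g)=\max\{0,a_i(g)\}.\tag{7}$$

Any $J\subseteq N$ is divided into chains, called its *pieces*, by cutting it between consecutive elements at distance at least $k$.

**Fact 1.** *If $J=\{j_1,\dots,j_t\}$ is a chain, then $\tau_J(g)=\sum_{i=1}^t\delta_i(g)$. For arbitrary $J$, $\tau_J(g)$ is the sum of these values over the pieces of $J$.*

Let $J$ be a chain. Take $\delta_i(g)$ copies of $[j_i,j_{i+1}]$ for each $i<t$, and $\delta_t(g)$ copies of $[j_t,j_t]$. These blocks are admissible and have weight 1. Day $j_i$ lies in $\delta_{i-1}(g)+\delta_i(g)\ge g_{j_i}$ of them. The days outside $J$ can be covered by one-day blocks, of weight 0. This proves the upper bound.

For the lower bound, let $\alpha_i:=\delta_1(g)+\dots+\delta_i(g)$ and $\alpha_0:=\alpha_{-1}:=0$. Then

$$\alpha_i=\max\{\alpha_{i-1},\ \alpha_{i-2}+g_{j_i}\}.$$

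Hence there is a set $S\subseteq J$ with $g(S)=\alpha_t$ that contains no two consecutive elements of the chain. Every block satisfies $|B\cap S|\le\lceil|B\cap J|/2\rceil$, so every cover of $g$ has weight at least $g(S)$.

For arbitrary $J$, apply both constructions to each piece. No admissible block meets two pieces, so both bounds add up.

**Fact 2.** *If two duties are in conflict, then (5) fails.*

Let $J$ be a chain that satisfies (6). Relation (7), with $i=t$, applies to $e_p$, $e_q$ and $e_p+e_q$. Since alternating sums are linear, $\delta_i(e_p+e_q)=\delta_i(e_p)+\delta_i(e_q)$ for $i<t$. Since the last sums have opposite signs, $\delta_t(e_p+e_q)<\delta_t(e_p)+\delta_t(e_q)$. Fact 1 gives $\tau_J(e_p+e_q)<\tau_J(e_p)+\tau_J(e_q)$, and (4) then gives $\tau_J(f)<\sum_{r\in A}\tau_J(e_r)$.

**Fact 3.** *If no two duties are in conflict, then $\delta_i(f)=\sum_q\delta_i(e_q)$ for every chain and every $i$.*

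We use induction on the length $t$ of the chain. If all the sums $a_i(e_q)$ are nonnegative, the claim follows from (7) and linearity. Otherwise, let $r$ be the first index at which some duty has a negative sum. The claim holds for $i<r$ as before. The chain $j_1,\dots,j_r$ does not give a conflict, so $a_r(e_q)\le0$ for every $q$. By (7), $\delta_r(e_q)=0$ for every $q$, and $\delta_r(f)=0$. The remaining values of $\delta$, if any, are thus those of the shorter chain $j_{r+1},\dots,j_t$, to which the induction hypothesis applies.

Facts 1–3 show that (5) is equivalent to the absence of conflicts. The characterization follows from Proposition 3.

To test a pair $p,q$, search the states $(j,x,y)$ with $j\in N$ and $0\le x,y\le e_{\max}$. Such a state represents a chain that ends on day $j$, whose sums are all nonnegative, and whose last sums are $x$ and $y$. The initial states are $(j,e_{pj},e_{qj})$ for $j\in N$. From $(j,x,y)$, for each day $j'$ with $j<j'<j+k$, compute $x':=e_{pj'}-x$ and $y':=e_{qj'}-y$. If $x'y'<0$, there is a conflict. If $x',y'\ge0$, the state $(j',x',y')$ is reached. There are $n(e_{\max}+1)^2$ states, each with fewer than $k$ successors. ∎

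When there is a conflict, the cover of $f$ built in Fact 1 on the chain of Fact 2 is an explicit family with no feasible color assignment. In the positive direction, here are some safe classes. The first is the known case recalled in the introduction.

**Corollary 1.** *A workload is $k$-safe for every $k$ in each of the following cases:*

*(a) the vectors $e_q$ are nonnegative multiples of one nonnegative vector;*

*(b) the vectors $e_q$ are all nondecreasing, or all nonincreasing;*

*(c) $e_{qj}=c_q+\lambda_qv_j$, where $c_q,\lambda_q\ge0$, and $v\ge0$ is nonincreasing up to some day $j^*$ and nondecreasing from $j^*$ on.*

*Proof.* In case (a), corresponding alternating sums cannot have opposite signs. In case (b), all alternating sums of a nonnegative nondecreasing vector are nonnegative, and safety is preserved by reversing the order of the days.

In case (c), $a_i(e_q)=\lambda_qa_i(v)$ for even $i$, so no opposite signs occur. For odd $i$, we have $a_i(e_q)=c_q+\lambda_qa_i(v)$. Match each subtracted term of $a_i(v)$ with the preceding day of the chain if its own day is at most $j^*$, and with the following day otherwise. The matched terms are distinct and at least as large as the subtracted ones. Hence $a_i(v)\ge0$, and $a_i(e_q)\ge0$ for all $q$. ∎

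### 3.4. The case of a bipartite conflict graph

The *conflict graph*, for a given $k$, has vertex set $A$ and an edge for each conflicting pair.

**Corollary 2.** *Suppose that the conflict graph is bipartite, and let $g$ and $h$ be the total requests of its two sides. A family of blocks of at most $k$ days has a feasible color assignment if and only if it covers $f$ and satisfies all inequalities (3). This can be decided, and an assignment found, by at most $n_d-1$ maximum flow computations.*

*Proof.* A feasible assignment gives a partition into a cover of $g$ and a cover of $h$. Conversely, each side is $k$-safe by Proposition 4, so any such partition can be refined into a feasible assignment. Now apply Propositions 2 and 3. ∎

In the call center of [6], three duties request 14 employees every day, and three request 7 employees except on Sundays. Let $k=3$ and let days 1 and 8 be Sundays. Along the chain $1,3,5,7,8$, the alternating sums are $14,0,14,0,14$ for a duty of the first kind and $0,7,0,7,-7$ for one of the second. The conflict graph is therefore $K_{3,3}$.

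If the infeasible sequence of that application is disregarded, Corollary 2 solves its Step 2 exactly. Moreover, inequalities (3) are linear in the numbers of blocks, and adding them to Step 1 makes the two-step method exact.

## 4. Complexity for arbitrary workloads

### 4.1. The case of blocks of at most two days

**Proposition 5.** *If every block lasts one or two days, one maximum flow computation decides whether a feasible color assignment exists, for any number of duties and any workload.*

*Proof.* We may assume that the family covers $f$. Let $b_j$ be the number of blocks $[j,j+1]$, with $b_0:=b_n:=0$, and let $c_j$ be the number of blocks $[j,j]$. Then $s_j=b_{j-1}+b_j+c_j-f_j$. Consider the following system in nonnegative integers, where $x_{q0}:=x_{qn}:=0$:

$$x_{q,j-1}+x_{qj}+u_{qj}-\sigma_{qj}=e_{qj}\qquad(q\in A;\ j\in N)\tag{8}$$

$$\sum_{q\in A}u_{qj}=c_j\qquad(j\in N)\tag{9}$$

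$$\sum_{q\in A}\sigma_{qj}=s_j\qquad(j\in N).\tag{10}$$

A feasible assignment gives a solution in which $x_{qj}$ and $u_{qj}$ count the blocks $[j,j+1]$ and $[j,j]$ of color $q$, and $\sigma_{qj}$ is the excess coverage.

Conversely, take a solution and let $X_j:=\sum_qx_{qj}$. Adding (8) over $q$ gives

$$X_{j-1}+X_j=f_j-c_j+s_j=b_{j-1}+b_j.$$

Since $X_0=b_0$, we have $X_j=b_j$ for all $j$. The solution thus uses exactly the available blocks, and is a feasible assignment.

Finally, multiply (8) and (10) by $(-1)^j$, and (9) by $(-1)^{j+1}$. Each variable then occurs in exactly two equations, with coefficients $+1$ and $-1$. The system is therefore a flow feasibility problem with integer data. ∎

### 4.2. The case of a fixed duration of three or more days

The instances in this and the next subsection arise from feasible patterns in the sense of [6]: each employee has one working period of $k$ days and one rest of $n-k$ days. In the first construction the workload differs from a constant one by at most one employee per day.

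**Proposition 6.** *For every fixed $k\ge3$, deciding whether a feasible color assignment exists is strongly NP-complete, even if*

- *all blocks last $k$ days, before those that wrap around the horizon are cut;*
- *every request is 0 or 1, and on each day at most one duty has request 0;*
- *$f_j\le m(j)\le f_j+1$ for all $j\in N$.*

*Proof.* The reduction is from the *Independent Set Problem* [10], which asks whether a graph $G=(V,E)$ has $d$ pairwise nonadjacent vertices. We may assume that $E\ne\emptyset$ and $1\le d\le|V|-1$.

The duties are the vertices and one extra duty $z$, so $n_d-d\ge2$. The horizon consists of $P:=6|E|$ periods of $k$ days. The second day of period $i$, namely $\theta_i:=(i-1)k+2$, is its *test day*. Each period $i$ has a set $H_i\subseteq A$ and an integer $\ell_i$. Each edge $uv$ receives six consecutive periods, with the following values.

| period of the edge | 1 | 2 | 3 | 4 | 5 | 6 |
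|---|---|---|---|---|---|---|
| $H_i$ | $\{z\}$ | $\{u\}$ | $\{v\}$ | $\{z\}$ | $\emptyset$ | $\emptyset$ |
| $\ell_i$ | 1 | 1 | 1 | 2 | 1 | 0 |

All requests are 1, except that $e_{q\theta_i}:=0$ for $q\in H_i$. Period $i$ contributes

- $d$ *fixed* blocks $[(i-1)k+1,\ ik]$;
- $n_d-d-\ell_i$ *early* blocks $[\theta_i,\ \theta_i+k-1]$;
- $\ell_i$ *late* blocks $[\theta_i+1,\ \theta_i+k]$.

Early and late blocks are called *floating*. As $\ell_P=0$, only the early blocks of period $P$ wrap around. We regard their parts $[1,1]$ as the early blocks of a period 0, with $\ell_0:=0$.

A day that is not a test day lies in exactly the fixed blocks of one period and the floating blocks of one period, so $m(j)=f_j=n_d$. Day $\theta_i$ lies in exactly the fixed and early blocks of period $i$ and the late blocks of period $i-1$. Hence $m(\theta_i)-f_{\theta_i}=|H_i|+\ell_{i-1}-\ell_i$, which equals $0,1,1,0,1,1$ in the six periods of an edge. The instance has all the stated properties.

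Suppose that a feasible assignment exists. On a day that is not a test day, every color must appear exactly once. Since $k\ge3$, day $ik$ is such a day, and it lies in the fixed and floating blocks of period $i$. For $i<P$, day $ik+1$ is also such a day, and it lies in the same floating blocks and in the fixed blocks of period $i+1$. It follows that the fixed blocks of all periods carry the same set $S$ of $d$ colors. The floating blocks of each period carry the colors of $A\setminus S$, once each.

Let $L_i$ be the set of colors of the late blocks of period $i$, with $L_0=\emptyset$. The colors absent on day $\theta_i$ are those in $L_i\setminus L_{i-1}$. Therefore

$$L_i\subseteq A\setminus S,\qquad|L_i|=\ell_i,\qquad L_i\subseteq L_{i-1}\cup H_i.\tag{11}$$

Consider the periods of an edge $uv$. The set $L_i$ that precedes them is empty. In their first period $L_i=\{z\}$, so $z\notin S$. In their fourth period, $L_i$ is a two-element subset of $\{z,u,v\}$, so at least one of $u,v$ is not in $S$. Thus $S$ is an independent set of $G$ of size $d$.

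Conversely, let $S$ be such a set. For the six periods of an edge $uv$, choose the sets $L_i$ to be

$$\begin{array}{ll}\{z\},\ \{u\},\ \{u\},\ \{u,z\},\ \{z\},\ \emptyset&\text{if }u\notin S,\\ \{z\},\ \{z\},\ \{v\},\ \{v,z\},\ \{z\},\ \emptyset&\text{if }u\in S.\end{array}$$

These sets satisfy (11). Give the colors of $S$ to the fixed blocks of every period. For $i=0,\dots,P$, give the colors of $L_i$ to the late blocks and those of $A\setminus(S\cup L_i)$ to the early blocks. All colors appear on every day that is not a test day, and the colors absent on day $\theta_i$ belong to $H_i$. The assignment is feasible. ∎

Propositions 5 and 6 classify every nonempty set of allowed block durations. The problem is polynomial if the set is contained in $\{1,2\}$, and strongly NP-complete otherwise.

### 4.3. The case of three duties

By Proposition 2, the problem is polynomial for two duties. We show that three duties make it hard, even with a single block type. In particular, unless P = NP, the polynomial algorithm of Corollary 2 does not extend to 3-colorable conflict graphs.

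The proof uses one commodity for the variables and one for the clauses of a formula, as in [8]. The idea of confining the paths to strips of a directed grid appears in the work of Naves [11].

**Proposition 7.** *Deciding whether a feasible color assignment exists is strongly NP-complete even if $n_d=3$, all blocks have the same duration $k$ (part of the input), exactly one block starts on each of the days $1,\dots,n-k+1$, and $f_j\le m(j)\le f_j+1$ for all $j\in N$.*

*Proof.* We reduce from *Monotone Satisfiability* [10], in which the literals of each clause are all positive or all negative. Let the variables be $u_1,\dots,u_\nu$. We assume that clauses are nonempty and have no repeated literals, and we list the positive clauses first.

Let $k:=2\nu+2$, let $T$ be one plus twice the number of occurrences of literals, and let $n:=(T+1)k-1$. One block of $k$ days starts on each of the days $1,\dots,Tk$. In the network of Section 2, write vertex $rk+c$ as $(r,c)$, with *row* $r\in\{0,\dots,T\}$ and *column* $c\in\{1,\dots,k\}$. The block arcs are the downward arcs $(r,c)\to(r+1,c)$. For $c<k$, the arc of day $rk+c$ is the leftward arc $(r,c+1)\to(r,c)$.

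Associate column $2i+1$ with the literal $u_i$ and column $2i$ with $\bar u_i$. Divide rows $1,\dots,T-1$ into consecutive *bands*, one for each clause, in the order of the clauses. Within a band, list the literals by decreasing column and give each two consecutive rows, called *upper* and *lower*. The *arc of a literal* is the downward arc from its upper to its lower row, in its own column.

The following leftward arcs are declared *open*:

- all those in rows 0 and $T$;
- in the upper row of a literal with column $c$, those on the path from column $k$ to column $c$;
- in its lower row, those on the path from column $c$ to column 1.

Set $s_j:=1$ if the arc of day $j$ is open, and $s_j:=0$ otherwise. In particular, $s_j=0$ whenever $k$ divides $j$.

Let $e_1$ be the sum of the incidence vectors of the intervals $[2i+1,\ Tk+2i-1]$, $i=1,\dots,\nu$. Let $e_2$ be the sum, over the bands, of the incidence vectors of $[rk+k,\ r'k]$, where $r$ and $r'$ are the first and last rows of the band. Finally, let

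$$e_{3j}:=m(j)-s_j-e_{1j}-e_{2j}.$$

We check that $e_3\ge0$. The intervals defining $e_2$ are disjoint and lie in $[k,Tk]$.

- For $j<k$, we have $m(j)=j$, $e_{1j}\le j-1$ and $e_{2j}=0$.
- For $k\le j\le Tk$, we have $m(j)=2\nu+2$, $e_{1j}\le\nu$ and $e_{2j}\le1$.
- For $j=Tk+c$ with $1\le c<k$, we have $m(j)=k-c$, $e_{1j}\le k-c-1$ and $e_{2j}=0$.

The workload is thus well defined, and $m(j)-f_j=s_j$.

An $e_1$-flow has unit sources $(0,2i+1)$ and unit sinks $(T,2i)$. An $e_2$-flow has a unit source $(r,k)$ and a unit sink $(r',1)$ in each band. Every arc of positive capacity has capacity 1 and points down or left, so these arcs form an acyclic graph. By Proposition 1, a feasible assignment exists if and only if the sources of each flow can be joined bijectively to its sinks by paths that are all pairwise arc-disjoint.

Suppose that such paths exist. Columns never increase along a path, so the path from $(0,2i+1)$ ends at some $(T,2i')$ with $i'\le i$. Since the correspondence is bijective, $i'=i$. This path, say $P_i$, descends in column $2i+1$, moves left once, and continues in column $2i$. Similarly, rows never decrease, so each path of the second flow ends in the band in which it starts.

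We claim that the path of each band uses the arc of one of its literals. Suppose that it does not, and that it reaches the upper row of a literal to the right of that literal's column $c$. In this row it cannot move to the left of $c$, and it does not descend in column $c$. It therefore enters the lower row to the right of $c$, where it cannot move left. Since the literals are listed by decreasing column, it reaches the upper row of the next literal, if any, to the right of that literal's column. The path starts in column $k$, so by induction it never reaches column 1, a contradiction.

Let $\rho$ be the last row of the positive bands, or 0 if there are none. Set $u_i$ true if $P_i$ leaves row $\rho$ in column $2i$, and false otherwise. If the path of a positive clause uses the arc of $u_i$, then $P_i$ leaves the upper row of that literal in column $2i$. This row precedes $\rho$, so $u_i$ is true. If the path of a negative clause uses the arc of $\bar u_i$, then $P_i$ leaves a row after $\rho$ in column $2i+1$, so $u_i$ is false. Every clause is satisfied.

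Conversely, take a satisfying truth assignment. Let $P_i$ move left in row 0 if $u_i$ is true, and in row $T$ otherwise. The downward arcs in the columns of true literals are then unused. In each band, choose a true literal. Descend in column $k$ to its upper row, move left to its column, take its arc, move left to column 1, and descend to the sink. All these paths are arc-disjoint. ∎

Unless P = NP, the two hardness results cannot be merged into one in which both $k$ and $n_d$ are fixed. Indeed, one can color the blocks by increasing starting day, recording for each color how many blocks already colored end on each of the next $k$ days. This dynamic program takes $n\,(n_b+1)^{O(kn_d)}$ time.
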